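\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\sP{\mathsf P}\def\sQ{\mathsf Q}\def\sE{\mathsf E}\def\sM{\mathsf M}
\def\Var{\mathsf{Var}}\def\R{\mathbb R}\def\one{\mathbf 1}
\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cE{\mathcal E}
\def\cS{\mathcal S}\def\cV{\mathcal V}\def\cW{\mathcal W}
\def\bt{\mathbf t}\def\bx{\mathbf x}\def\rd{\mathrm d}\def\dist{\operatorname{dist}}

\title{\textbf{Worst-Case Rare Events under Wasserstein Input Uncertainty:\\ Exact Asymptotics and Efficient Simulation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simulation model is typically driven by a long stream of independent inputs whose common distribution is uncertain. The worst-case probability of a rare event is then the value of a nonconvex problem, to which Wasserstein duality does not apply. We solve this problem in the rare-event limit for systems with a fluid description. Suppose that the input law ranges over a $q$-Wasserstein ball, $q>1$, and that $k$ exceptionally large inputs are needed to cause failure at level $b$. Then the worst-case probability is asymptotic to a constant times $b^{-k(q-1)}$. We identify the constant, construct asymptotically worst-case laws, and give an estimator with vanishing relative error uniformly over the ball. For first passage of a random walk into a possibly nonconvex set, the constant is explicit. For ruin, we obtain a Cram\'er--Lundberg formula that is uniform in the radius down to zero. For the $GI/GI/s$ queue, we find the exact worst-case tail of the stationary delay for every number of servers, provided that the largest admissible load is not an integer.
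\end{abstract}

\section{Introduction}
The ruin of an insurer and a very long delay in a service system are rare events whose probabilities depend sharply on the assumed input distribution. Ahn, Chen and Zheng \cite{ACZ} recently proposed to simulate the largest probability of a rare event over a Wasserstein ball. For a Gaussian nominal vector and a convex target, they combined the duality of \cite{BM} with importance sampling and obtained vanishing relative error. Queues and random walks are among their motivating applications.

In these applications, however, the inputs are iid, and a ball around their \emph{joint} law discards that information. Suppose that each of $n$ standard normal inputs may be misspecified by $\delta$ in the 2-Wasserstein distance. The corresponding joint ball has radius $\delta\sqrt n$. For any $r>\delta$, it contains the law that adds $r$ to all inputs at once with probability $\delta^2/r^2$, so large deviations of the sample mean cease to be rare. The usual formulation of input uncertainty instead keeps the inputs iid and lets their common law vary. The objective is then a polynomial of degree $n$ in that law, with $n=\infty$ for steady-state quantities, and it is in general not concave.

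For this formulation, Lam \cite{Lam} derives expansions for small divergence balls, and Ghosh and Lam \cite{GL} compute local optima by stochastic approximation. Kharitenko et al.\ \cite{KFT} study convex relaxations for Wasserstein balls with iid structure. These methods do not address relative accuracy for rare events. Work on robust tails treats a single random variable \cite{BAE}, a ball around a whole path law \cite{BM,IS}, or exponential decay rates \cite{PM,HPZ}. Closest in motivation, Huang, Lam and Liu \cite{HLL} study how missing information about the input tail affects the tail of a random walk. We know of no earlier result that gives the global worst case over a Wasserstein ball of iid input laws up to a factor $1+o(1)$.

This paper provides such a result. We show that an adversary has only two effective uses for its transport budget: moving the mean of the input, and creating rare outliers of size proportional to the failure level $b$. The two costs add up. If $k$ outliers are needed for failure, the worst-case probability over a ball of order $q$ and radius $\delta$ is
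\[
(\kappa+o(1))\,\big(\delta^q\,b^{1-q}\big)^k,
\]
where $\kappa$ is the value of an optimization problem that does not involve $b$ (Theorem~\ref{thm:main}). The nominal law need not be Gaussian, the event need not be convex, and the horizon may be infinite. Three simulation runs estimate the failure probability under any law in the ball, with an error that is negligible relative to the worst case (Theorem~\ref{thm:vre}).

Two consequences illustrate the result. For a Gaussian random walk with drift $-\mu$ and nominal ruin probability $\psi_0(b)$, the worst-case ruin probability for $q=2$ is asymptotic to
\begin{equation}\label{eq:intro}
\psi_0(b)+\frac{\mu-\sqrt{\mu^2-\delta^2}}{2b},
\end{equation}
uniformly for $\delta$ in compact subsets of $[0,\mu)$ (Theorems~\ref{thm:passage} and~\ref{thm:CL}). For a queue with $s$ servers and nominal load $m$, we obtain the exact worst-case delay tail, with $k=s-\lfloor m+\delta\rfloor$ (Theorem~\ref{thm:queue}). Even for a single regularly varying service law, the results known to us give the exact constant only for $s\le2$, and order bounds for larger $s$ \cite{FK06,FK12}.

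Several ingredients are borrowed. The principle of multiple big jumps for a fixed regularly varying law is due to Rhee, Blanchet and Zwart \cite{RBZ}, and its use in simulation to Chen et al.\ \cite{CBRZ}. The truncation argument goes back to Fuk and Nagaev \cite{FN}, and the weighted path norm is that of \cite{GOW}. The role of $s-\lfloor\text{load}\rfloor$ in multi-server queues was identified in \cite{Whitt,SV,FK12}. In our problem the input law changes with $b$, has no tail regularity, and must be optimized.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:prelim} gives the two lemmas on which the analysis rests. Section~\ref{sec:main} contains the general theorem and the algorithm. Section~\ref{sec:app} treats random walks and queues, and Section~\ref{sec:end} discusses limitations. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}
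Fix $q>1$ and a closed convex cone $\cC\subseteq\R^d$ of admissible inputs, such as $\R^d$ or $[0,\infty)$. We write $|\cdot|$ for the Euclidean norm and $\#I$ for the size of a set $I$. The nominal law $\sP_0$ is any distribution on $\cC$ with a finite $q$th moment. Throughout, $X\sim\sP_0$ and $m=\sE X$. For laws $\sQ$ on $\cC$, let
\[
\cW_q(\sP_0,\sQ)=\inf_{X\sim\sP_0,\;Y\sim\sQ}\big(\sE|Y-X|^q\big)^{1/q},
\qquad \cB_\delta=\{\sQ:\cW_q(\sP_0,\sQ)\le\delta\}.
\]
A system is a family of measurable maps $\varphi_b:\cC^{\mathbb N}\to[0,1]$, where $\varphi_b(y)$ is the probability of failure at level $b$ given the inputs $y=(y_1,y_2,\dots)$. It is an indicator if the system has no other source of randomness. With $Y_1,Y_2,\dots$ iid from $\sQ$, we study
\begin{equation}\label{eq:target}
p_b^*=\sup_{\sQ\in\cB_{\delta_b}}p_b(\sQ),\qquad p_b(\sQ)=\sE\,\varphi_b(Y_1,Y_2,\dots),
\end{equation}
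as $b\to\infty$ along any sequence.

\begin{example}[First Passage]\label{ex:walk}
Let $\cC=\R^d$, let $\cE\subset\R^d$ be closed, and let the horizon $n_b\le\infty$ satisfy $n_b/b\to T\in(0,\infty]$. Failure means that $Y_1+\dots+Y_n\in b\cE$ for some $n\le n_b$. \emph{Ruin} is the case $d=1$, $\cE=[1,\infty)$, $n_b=\infty$.
\end{example}

\begin{example}[Multi-Server Queue]\label{ex:queue}
Let $\cC=[0,\infty)$ and consider $s$ servers working first-come first-served. Interarrival times are iid, positive, independent of the service times, and have a fixed law with mean one. The input $Y_i$ is the service time of the $i$th customer before a tagged customer. Failure means that the delay $W$ of the tagged customer exceeds $b$. The system is empty before customer $n_b$ arrives, where $n_b/b\to\infty$. The case $n_b=\infty$ denotes the increasing limit over the horizon, which is the stationary delay.
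\end{example}

The radius may be constant, or it may shrink, as a radius calibrated from data does.

\begin{assumption}[Radius]\label{a:radius}
We have $\delta_b\to\delta\in[0,\infty)$ and $\delta_b\ge b^{-C}$ for some $C$ and all large $b$. Moreover, $\sE[|X|^q;|X|>\varepsilon b]=o(\delta_b^q)$ for every $\varepsilon>0$.
\end{assumption}
Every constant radius $\delta>0$ satisfies this assumption. To describe the system, let $\cV=\{v\in\cC:|v-m|\le\delta\}$. For $v\in\cV$ and a finite set $I\subset\mathbb N$, define
\[
D_b(y;v,I)=\sup_{n\ge1}\frac1{b+n}\Big|\sum_{i\le n,\;i\notin I}(y_i-v)\Big|.
\]
This quantity is small when the inputs outside $I$ behave like a steady flow of rate $v$. Fix an integer $k\ge1$.

\begin{assumption}[Fewer than $k$ Outliers Are Harmless]\label{a:few}
There is $\eta_0>0$ such that, for every $r>0$,
\[
\sup\{\varphi_b(y):\ v\in\cV,\ \#I<k,\ D_b(y;v,I)\le\eta_0\}=O(b^{-r}).
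\]
\end{assumption}

A \emph{scenario} is a triple $(v,\bt,\bx)$ with $v\in\cV$, times $0<t_1<\dots<t_k$, and sizes $x_1,\dots,x_k\in\cC\setminus\{0\}$. Input sequences $y^b$ \emph{realize} it if there are sets $I_b=\{i_1<\dots<i_k\}$ with
\[
i_j/b\to t_j,\qquad y^b_{i_j}/b\to x_j,\qquad D_b(y^b;v,I_b)\to0 .
\]

\begin{assumption}[Fluid Description]\label{a:fluid}
There are sets of scenarios $\cS^-\subseteq\cS^+$, relatively open and relatively closed respectively, with the following property. If $y^b$ realizes a scenario in $\cS^-$, then $\varphi_b(y^b)\to1$. If it realizes a scenario outside $\cS^+$, then $\varphi_b(y^b)\to0$.
\end{assumption}
Assumptions~\ref{a:few} and~\ref{a:fluid} concern only the response of the system to deterministic inputs. We verify them for both examples in Section~\ref{sec:app}. Let $g^\pm(v,\bx)$ be the Lebesgue measure of $\{\bt:(v,\bt,\bx)\in\cS^\pm\}$. We call the fluid description \emph{tight} if, for every $(v,\bx)$, these two sets of times differ by a null set.

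Our efficiency criterion is a uniform version of the one in \cite{ACZ}. Errors are compared with $p_b^*$, which is the scale that matters when one maximizes over the ball.

\begin{definition}\label{def:vre}
Unbiased estimators $Z_b(\sQ)$ of $p_b(\sQ)$ have \emph{uniformly vanishing relative error} if $\sup_{\sQ\in\cB_{\delta_b}}\Var(Z_b(\sQ))/(p_b^*)^2\to0$. They have \emph{uniformly bounded relative error} if this ratio is $O(1)$.
\end{definition}

\section{Preliminaries}\label{sec:prelim}
We first describe what survives of a sequence of input laws $\sQ_b$ in the limit. Let $\lambda_b\to0$ with $\lambda_b\ge b^{-C}$ for some $C$, and put $\nu_b(A)=(b/\lambda_b)\,\sQ_b(bA)$. We say that $\sQ_b$ has \emph{profile} $(v,\nu)$ at rate $\lambda_b$ if:
\begin{itemize}
\item[(a)] the $\alpha$th moments of $\sQ_b$ are bounded for some $\alpha\in(1,2]$, and the means converge to $v$;
\item[(b)] $\nu_b\to\nu$ vaguely on $\cC\setminus\{0\}$, and $\lim_{R\to\infty}\limsup_b\int_{|x|>R}|x|\,\rd\nu_b=0$.
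\end{itemize}
Thus $v$ is the limiting drift and $\nu$ is the limiting intensity of outliers.

\medskip\noindent\textbf{Profiles available in the ball.} The cost of moving the mean to $v$ is
\[
c(v)=\inf\{\cW_q(\sP_0,\sQ)^q:\ \sQ\text{ is a law on $\cC$ with mean }v\}\ \ge\ |v-m|^q .
\]
When it is finite, the infimum is attained by a law $\sP_v$. If $v-m\in\cC$, then $\sP_v$ can be taken to be a translate of $\sP_0$, and $c(v)=|v-m|^q$. On $\cV_0=\{v:c(v)\le\delta^q\}\subseteq\cV$, let $\beta(v)=1-c(v)/\delta^q$ be the unspent share of the budget. If $\delta=0$, then $\cV_0=\{m\}$ and we set $\beta(m)=1$.

\begin{lemma}[Splitting of the Budget]\label{lem:budget}
Under Assumption~\ref{a:radius}, every sequence $\sQ_b\in\cB_{\delta_b}$ has a subsequence with a profile $(v,\nu)$ at rate $\lambda_b=\delta_b^qb^{1-q}$. This profile satisfies $v\in\cV_0$ and $\int|x|^q\,\rd\nu\le\beta(v)$.
\end{lemma}

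\noindent\textbf{Failure probability of a profile.} The next lemma shows that no other feature of the input laws matters. It does not refer to the Wasserstein distance.

\begin{lemma}[Outlier Principle]\label{lem:outlier}
Suppose that Assumptions~\ref{a:few} and~\ref{a:fluid} hold, and that $\sQ_b$ has profile $(v,\nu)$ at rate $\lambda_b$ with $v\in\cV$. Then $p_b(\sQ_b)=O(\lambda_b^k)$, and
\[
\int g^-(v,\bx)\,\nu^{\otimes k}(\rd\bx)\le\liminf_{b\to\infty}\frac{p_b(\sQ_b)}{\lambda_b^k}
\le\limsup_{b\to\infty}\frac{p_b(\sQ_b)}{\lambda_b^k}\le\int g^+(v,\bx)\,\nu^{\otimes k}(\rd\bx).
\]
\end{lemma}

\section{Main Results and Algorithm}\label{sec:main}
From now on, $\lambda_b=\delta_b^qb^{1-q}$ unless stated otherwise.

\subsection{The Worst-Case Probability}
With the convention $0\cdot\infty=0$, define
\begin{equation}\label{eq:kappa}
\Theta^\pm(v)=\sup\Big\{\int g^\pm(v,\bx)\,\nu^{\otimes k}(\rd\bx):\int|x|^q\,\rd\nu\le1\Big\},
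\qquad
\kappa^\pm=\sup_{v\in\cV_0}\beta(v)^k\,\Theta^\pm(v).
\end{equation}
Dividing the unspent budget equally among $M$ outlier sizes $a_1,\dots,a_M\in\cC\setminus\{0\}$ gives the finite-dimensional objective
\[
G_M(v,a)=\Big(\frac{\beta(v)}M\Big)^k\sum_{j_1,\dots,j_k=1}^M
\frac{g^-(v,a_{j_1},\dots,a_{j_k})}{|a_{j_1}|^q\cdots|a_{j_k}|^q}.
\]
For $\varepsilon\in(0,1)$, the corresponding input law is
\begin{equation}\label{eq:law}
\sQ_b=\Big(1-\sum_{j=1}^Mw_j\Big)\sP_v+\sum_{j=1}^Mw_j\,\mathrm{Dirac}(ba_j),
\qquad w_j=\frac{(1-\varepsilon)\,\beta(v)\,\delta_b^q}{M\,|ba_j|^q}.
\end{equation}

\begin{theorem}[Asymptotic Solution of \eqref{eq:target}]\label{thm:main}
Suppose that Assumptions~\ref{a:radius}--\ref{a:fluid} hold.
\begin{itemize}
\item[(i)] We have $p_b^*=O(\lambda_b^k)$ and
\[
\kappa^-\le\liminf_{b\to\infty}p_b^*/\lambda_b^k\le\limsup_{b\to\infty}p_b^*/\lambda_b^k\le\kappa^+ .
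\]
If $\kappa^-=\kappa^+=\kappa$, as is the case for a tight description, then $p_b^*=(\kappa+o(1))\,\delta_b^{qk}\,b^{-k(q-1)}$.
\item[(ii)] If $\beta(v)>0$, the law \eqref{eq:law} belongs to $\cB_{\delta_b}$ for large $b$, and $\liminf_b p_b(\sQ_b)/\lambda_b^k\ge(1-\varepsilon)^kG_M(v,a)$. Moreover,
\[
\sup_{v,a}G_M(v,a)\ge\Big(1-\frac{k(k-1)}{2M}\Big)\kappa^- .
\]
\end{itemize}
\end{theorem}

When $\kappa^-=\kappa^+>0$, part (ii) reduces \eqref{eq:target}, up to any prescribed relative error in the limit, to a search over $(M+1)d$ real variables. The number $M$ depends only on $k$ and that error, and $M=1$ suffices if $k=1$.

The theorem also shows that redundancy pays under input uncertainty: each additional outlier needed for failure contributes a factor $\lambda_b$. For the joint ball, by contrast, the worst-case probability of a convex target at distance $r$ is at least of order $r^{-2}$, whatever its shape \cite[Theorem~1]{ACZ}.

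\subsection{A Uniformly Efficient Estimator}
At a finite level $b$, candidate laws such as \eqref{eq:law} must be evaluated by simulation. Suppose that $\varphi_b$ depends only on the first $n_b<\infty$ inputs, and that a run of the simulator on $y$ returns a failure indicator with mean $\varphi_b(y)$. For a parameter $\eta>0$, let
\[
J=\{i\le n_b:|Y_i|>\eta(b+i)\}.
\]
As in \cite{CBRZ}, we force large inputs to occur, here by stratifying on $\#J$. We also use the fluid description as a control variate. When $\#J=k$, let
\[
\Gamma=\one\{(\bar v,\,J/b,\,Y_J/b)\in\cS^-\},
\]
where $J$ is listed in increasing order and $\bar v$ is the point of $\cV$ nearest to the mean of $\sQ$.

\begin{algorithm}[ht]
\caption{Stratified Outlier Sampling}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\sQ$, $b$, $k$ and $\eta$
\State Compute the probabilities $\pi_<,\pi_=,\pi_>$ of the events $\#J<k$, $\#J=k$, $\#J>k$
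\State For each of these events with positive probability, independently draw the inputs conditionally on it and run the simulator; call the outputs $F_<,F_=,F_>$
\State Let $\Gamma_0$ be the value of $\Gamma$ in the run with $\#J=k$
\State Let $\bar\Gamma$ be the average of $\lceil b\rceil$ further independent copies of $\Gamma$ given $\#J=k$
\State \textbf{Return:} $Z_b(\sQ)=\pi_<F_<+\pi_>F_>+\pi_=(F_=-\Gamma_0+\bar\Gamma)$
\end{algorithmic}
\end{algorithm}

Given the tail probabilities of $\sQ$, Step 2 is a recursion with $O(kn_b)$ operations, and the same recursion allows conditional sampling of $J$. Each copy in Step 5 needs only $k$ inputs and no run of the simulator.

\begin{theorem}[Uniformly Vanishing Relative Error]\label{thm:vre}
Suppose that Assumptions~\ref{a:radius}--\ref{a:fluid} hold and $\kappa^->0$, and fix a sufficiently small $\eta>0$. Then $Z_b(\sQ)$ is unbiased and has uniformly bounded relative error, even if $\Gamma$ is replaced by zero. If the fluid description is tight, $Z_b(\sQ)$ has uniformly vanishing relative error.
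\end{theorem}
One value of $\eta$ thus serves every law in the ball, light-tailed or heavy-tailed. In the tight case, Theorem~\ref{thm:main} and a diagonal argument give laws $\sQ_b$ of the form \eqref{eq:law} with $p_b(\sQ_b)/p_b^*\to1$. For these laws, $Z_b(\sQ_b)/p_b^*\to1$ in mean square.

\section{Applications}\label{sec:app}
\subsection{Random Walks}
Let $q'=q/(q-1)$.

\begin{theorem}[First Passage]\label{thm:passage}
In Example~\ref{ex:walk}, suppose that Assumption~\ref{a:radius} holds, that $\cE\ne\emptyset$ is the closure of its interior, and that
\begin{equation}\label{eq:sep}
\inf_{u\ge0}\frac{\dist(um,\cE)-\delta u}{1+u}>0 .
\end{equation}
Then Assumptions~\ref{a:few} and~\ref{a:fluid} hold with $k=1$, and $p_b^*\sim\kappa(\delta)\,\delta_b^q\,b^{1-q}$, where
\[
\kappa(\delta)=\sup_{0<u<T}\frac{u}{\big(\dist(um,\cE)^{q'}-(\delta u)^{q'}\big)^{q-1}}.
\]
\end{theorem}
Condition \eqref{eq:sep} says that a change of drift alone keeps the walk away from the target. For ruin with $m=-\mu<0$, it reduces to $\delta<\mu$, and the fluid description is tight. If also $q=2$, then
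\[
\kappa(\delta)=\sup_{u>0}\frac u{1+2\mu u+(\mu^2-\delta^2)u^2}=\frac1{2\big(\mu+\sqrt{\mu^2-\delta^2}\big)}.
\]

For very small radii, the nominal ruin probability $\psi_0(b)$ competes with this term. The next result covers the whole transition and contains \eqref{eq:intro}.

\begin{theorem}[Robust Cram\'er--Lundberg Formula]\label{thm:CL}
Consider ruin with $m=-\mu<0$. Suppose that $\sP_0$ is nonlattice, $\sP_0(X>0)>0$, and $\sE e^{r|X|}<\infty$ for all $r$. Then, for every $\bar\delta<\mu$, uniformly in $\delta\in[0,\bar\delta]$,
\[
\sup_{\sQ\in\cB_\delta}p_b(\sQ)=(1+o(1))\big(\psi_0(b)+\kappa(\delta)\,\delta^q\,b^{1-q}\big).
\]
\end{theorem}
Under these conditions, the classical Cram\'er--Lundberg theorem states that $\psi_0(b)\sim C_0e^{-\gamma b}$ for some $C_0,\gamma>0$ \cite[Chapter XIII]{Asm}. Hence, for small $\delta$, model risk overtakes nominal risk at a level $b\sim(q/\gamma)\log(1/\delta)$.

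\subsection{Multi-Server Queues}
\begin{theorem}[Worst-Case Delay]\label{thm:queue}
In Example~\ref{ex:queue}, suppose that $m+\delta\in(0,s)$ is not an integer, and put $\ell=\lfloor m+\delta\rfloor$ and $k=s-\ell$. Let $g(v,\bx)$ be the volume of the set of times $0<t_1<\dots<t_k$ satisfying
\begin{equation}\label{eq:poly}
\ell+\sum_{j\in A}(1+t_j-x_j)<(v-\ell)\,t_1
\quad\text{for all }A\subseteq\{1,\dots,k\}\text{ with }\ell+\#A\ge1 .
\end{equation}
Then Assumptions~\ref{a:few} and~\ref{a:fluid} hold with a tight description and $g^\pm=g$. Consequently, under Assumption~\ref{a:radius},
\[
\sup_{\sQ\in\cB_{\delta_b}}\sP_\sQ(W>b)\sim\kappa\,\delta_b^{qk}\,b^{-k(q-1)},
\]
where $\kappa\in(0,\infty)$ is given by \eqref{eq:kappa}.
\end{theorem}
The tail exponent drops by $q-1$ each time $m+\delta$ crosses an integer. The nominal service and interarrival laws enter only through their means, because $g$ increases with $v$ and $c(v)=(v-m)^q$ for $v\ge m$. For example, take $k=1$, $q=2$ and a constant radius. Then $g(v,x)=(x-v/(v-s+1))_+/(s-v)$ for $v>s-1$, and
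\[
b\,p_b^*\to\max_{m\le v\le m+\delta}\frac{(\delta^2-(v-m)^2)\,(v-s+1)_+}{4v(s-v)} .
\]

When $k\ge2$, one outlier size may not suffice. Take $s=k=q=2$. As $v\uparrow1$, the volume $g(v,1+y_1,1+y_2)$ increases to $y_1y_2+y_2^2/2$ for $y_1,y_2>0$. A single size therefore contributes at most $\sup_y\frac32y^2(1+y)^{-4}=3/32$ to $\Theta^\pm(v)$. Two sizes with equal shares, with $y_1$ small and $y_2$ large, contribute at least a value close to $1/8$. Near load one, a nearly worst-case law of the form \eqref{eq:law} must therefore use at least two different sizes.

Finally, Lemma~\ref{lem:outlier} also applies to a fixed service law whose tail $\bar F$ is regularly varying with index $-\alpha<-1$. Take $\delta=0$ and $\lambda_b=b\bar F(b)$; condition (b) of a profile follows from Karamata's theorem. For every $s$ and every noninteger load $m<s$, we obtain
\[
\sP(W>b)\sim\big(b\bar F(b)\big)^k\int g(m,\bx)\prod_{j=1}^k\alpha x_j^{-\alpha-1}\,\rd\bx ,
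\]
which identifies the constant between the bounds of \cite{FK12}.

\section{Concluding Remarks}\label{sec:end}
We have determined the worst-case probability of a rare event when the inputs remain iid and their law ranges over a Wasserstein ball. Although this problem is nonconvex and infinite-dimensional, its asymptotic solution is described by a drift and an outlier intensity. Laws with finitely many outlier sizes come arbitrarily close to it, and they can be evaluated with vanishing relative error.

Three questions remain. First, our guarantees are asymptotic. Algorithm~\ref{alg} is unbiased for each $p_b(\sQ)$, but we give no finite-$b$ bound on the gap between a candidate law and the supremum. Second, Assumption~\ref{a:few} excludes critical radii, such as an integer value of $m+\delta$ in the queue, where fluctuations below the fluid scale may matter. Third, the order $q=1$ needs a different analysis, since $\lambda_b$ then does not vanish for a constant radius.

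\appendix
\section{Proofs of the Theoretical Results}
In the proofs, $C$ denotes a constant that does not depend on $b$ and may change from line to line.

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
The laws on $\cC$ with $q$th moment at most a given constant form a weakly compact set. On that set the mean is continuous and $\cW_q(\sP_0,\cdot)$ is lower semicontinuous. Hence $c$ is lower semicontinuous, and its infimum is attained when finite.

Let $(X,Y)$ be an optimal coupling of $\sP_0$ and $\sQ_b$, and put $\Delta=Y-X$. The $q$th moments of $Y$ are bounded, and along a subsequence the means converge to some $v\in\cV$. Fix $\varepsilon>0$ and let $A=\{|Y|>\varepsilon b\}$. For $\theta\in(0,1)$, we have $|X|\le\theta|Y|+|X|\one\{|X|>\theta\varepsilon b\}$ on $A$. Minkowski's inequality and Assumption~\ref{a:radius} give
$(1-\theta)\|Y\one_A\|_q\le\|\Delta\one_A\|_q+o(\delta_b)$.
Since $\theta$ is arbitrary and $\|\Delta\|_q\le\delta_b$,
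\begin{equation}\label{eq:tailcost}
\int_{|x|>\varepsilon}|x|^q\,\rd\nu_b=\frac{\sE[|Y|^q;A]}{\delta_b^q}
\le\frac{\sE[|\Delta|^q;A]}{\delta_b^q}+o(1)\le1+o(1).
\end{equation}
Thus $\nu_b$ converges vaguely to some $\nu$ along a further subsequence, and $\int_{|x|>R}|x|\,\rd\nu_b\le R^{1-q}+o(1)$. This gives a profile. If $\delta=0$, then $v=m$ and \eqref{eq:tailcost} completes the proof.

Suppose that $\delta>0$. Let $Y'=X$ on $A$ and $Y'=Y$ elsewhere. Its mean tends to $v$, because $\sE[|\Delta|;A]\le\delta_b\sP(A)^{1-1/q}\to0$. By lower semicontinuity, $c(v)\le\liminf_b\sE[|\Delta|^q;A^c]$. Combining this with \eqref{eq:tailcost} yields $\int_{|x|>\varepsilon}|x|^q\,\rd\nu\le1-c(v)/\delta^q$. Now let $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outlier}]
Let $v_b$ be the mean of $\sQ_b$, and write $Y=(Y_1,Y_2,\dots)$. For $\eta>0$, define the set of outliers $\mathcal O=\{i:|Y_i|>\eta(b+i)\}$ and $K=\#\mathcal O$.

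\emph{Step 1. Counting outliers.} Let $\Omega=\{(t,x):t\ge0,\ |x|>\eta(1+t)\}$. Let $\sM_b$ be the restriction to $\Omega$ of the product of $b^{-1}\sum_{i\ge1}\mathrm{Dirac}(i/b)$ and $\nu_b$. Let $\sM$ be the restriction to $\Omega$ of $\rd t\otimes\nu$. The product measures converge vaguely, and the boundary of $\Omega$ is null for $\rd t\otimes\nu$. Also,
\[
\sM_b(|x|>R)\le\eta^{-1}\int_{|x|>R}|x|\,\rd\nu_b .
\]
By condition (b), $\sM$ is finite and $\sM_b\to\sM$ weakly. Since $\sE K=\lambda_b\sM_b(\Omega)$, independence gives
\begin{equation}\label{eq:count}
\sP(K\ge j)\le(\sE K)^j=O(\lambda_b^j)\qquad\text{for each }j\ge1.
\end{equation}

\emph{Step 2. The remaining inputs.} For a deterministic finite set $I$, put $\xi_i=(Y_i-v_b)\one\{i\notin I\cup\mathcal O\}$. These vectors are independent and have bounded $\alpha$th moments. For large $b$, they satisfy $|\xi_i|\le2\eta(b+i)$. Moreover, $\sup_i|\sE\xi_i|\le\sE[|Y_1-v_b|;|Y_1|>\eta b]\to0$. Apply Lemma~\ref{lem:FN} to each coordinate and use $v_b\to v$. For every $r\ge1$ and large $b$, uniformly in $I$,
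\begin{equation}\label{eq:bulk}
\sP\big(D_b(Y;v,I\cup\mathcal O)>9r\eta\sqrt d\big)\le Cb^{-(\alpha-1)r}.
\end{equation}
Since $\eta$ is arbitrary and $\sP(K\ge1)\to0$, it follows that
\begin{equation}\label{eq:lln}
D_b(Y;v,I)\to0\quad\text{in probability, uniformly in }I.
\end{equation}
Now choose $r$ with $b^{-(\alpha-1)r}=o(\lambda_b^{2k})$, and fix any $\eta\le\eta_0/(9r\sqrt d)$. Assumption~\ref{a:few} and \eqref{eq:bulk} with $I=\emptyset$ give
\begin{equation}\label{eq:few}
\sE[\varphi_b(Y);K<k]=o(\lambda_b^{2k}).
\end{equation}
By \eqref{eq:count} and \eqref{eq:few}, $p_b(\sQ_b)=\sE[\varphi_b(Y);K=k]+o(\lambda_b^k)=O(\lambda_b^k)$.

\emph{Step 3. Exactly $k$ outliers.} Summing over the positions of the outliers and integrating over their values, we get
\begin{equation}\label{eq:rep}
\sE[\varphi_b(Y);K=k]=\lambda_b^k\int_{t_1<\dots<t_k}h_b(\bt,\bx)\,\rd\sM_b^{\otimes k}.
\end{equation}
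Here $h_b(\bt,\bx)$ is the expectation of $\varphi_b(Y)\one\{\mathcal O=I\}$ when $I=\{bt_1,\dots,bt_k\}$, the inputs in $I$ are set to $bx_1,\dots,bx_k$, and the others are iid from $\sQ_b$.

Suppose that such points $(\bt^b,\bx^b)$ converge to $(\bt,\bx)$ with $0<t_1<\dots<t_k$. By \eqref{eq:count} and \eqref{eq:lln}, there are $\theta_b\to0$ such that, with probability tending to one, no other outlier occurs and $D_b(Y;v,I)\le\theta_b$. Any selection of input sequences with these properties realizes $(v,\bt,\bx)$. By Assumption~\ref{a:fluid}, $h_b(\bt^b,\bx^b)$ therefore tends to $1$ if this scenario is in $\cS^-$, and to $0$ if it is outside $\cS^+$.

Points with a zero time or two equal times are $\sM^{\otimes k}$-null. Apply Skorokhod's representation to the normalized measures and then Fatou's lemma; the case $\sM=0$ is trivial. All limit points of the integral in \eqref{eq:rep} then lie between the two numbers $\sM^{\otimes k}\{(\bt,\bx):(v,\bt,\bx)\in\cS^\pm\}$. The larger one is at most $\int g^+\rd\nu^{\otimes k}$. The smaller one increases to $\int g^-\rd\nu^{\otimes k}$ as $\eta\downarrow0$.
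\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\sQ_b\in\cB_{\delta_b}$ with $p_b(\sQ_b)\ge p_b^*-\lambda_b^{k+1}$. By Lemma~\ref{lem:budget}, every subsequence has a further subsequence with a profile $(v,\nu)$ such that $\int|x|^q\rd\nu\le\beta(v)$. Along it, Lemma~\ref{lem:outlier} shows that $p_b^*/\lambda_b^k$ is bounded and has upper limit at most $\beta(v)^k\Theta^+(v)\le\kappa^+$. This proves the upper bounds in (i).

Now let $\sQ_b$ be the law \eqref{eq:law}. Convexity of the transport cost under mixtures gives
\[
\cW_q(\sP_0,\sQ_b)^q\le c(v)+\sum_jw_j\,\sE|ba_j-X|^q=\delta_b^q\big(1-\varepsilon\beta(v)+o(1)\big),
\]
so $\sQ_b\in\cB_{\delta_b}$ for large $b$. Its mean tends to $v$. The component $\sP_v$ contributes nothing to the limit of $\nu_b$, because its $q$th moment on $\{|y|>\theta b\}$ is $o(\delta_b^q)$ for every $\theta>0$. This holds by dominated convergence if $\delta>0$, and by Assumption~\ref{a:radius} if $\delta=0$. Hence $\sQ_b$ has profile $(v,\nu)$, where $\nu$ puts mass $(1-\varepsilon)\beta(v)/(M|a_j|^q)$ at $a_j$. Lemma~\ref{lem:outlier} gives the first claim of (ii).

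For the second claim we use a sampling argument familiar from polynomial optimization over the simplex \cite{KLP}. Let $\int|x|^q\rd\nu=1$, and draw $a_1,\dots,a_M$ independently from $|x|^q\nu(\rd x)$. All terms of $G_M$ are nonnegative. Keeping only those with distinct indices, we obtain
\[
\sE\,G_M(v,a)\ge\frac{M(M-1)\cdots(M-k+1)}{M^k}\,\beta(v)^k\int g^-(v,\bx)\,\nu^{\otimes k}(\rd\bx).
\]
The fraction is at least $1-k(k-1)/(2M)$. Taking suprema over $v$ and $\nu$ proves (ii). Letting $M\to\infty$ and $\varepsilon\downarrow0$ proves the lower bound in (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vre}]
Unbiasedness follows from stratification and $\sE\Gamma_0=\sE\bar\Gamma$. By Theorem~\ref{thm:main}, $p_b^*$ is of exact order $\lambda_b^k$. By Lemma~\ref{lem:budget}, it suffices to bound the variance along sequences $\sQ_b\in\cB_{\delta_b}$ that have a profile $(v,\nu)$. We use the notation of the proof of Lemma~\ref{lem:outlier}, with $\alpha=\min(q,2)$. The admissible range of $\eta$ in Step 2 does not depend on the sequence.

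We have $J=\mathcal O\cap[1,n_b]$. Replacing all inputs after $n_b$ by $v$ gives a sequence $Y'$ with $\varphi_b(Y')=\varphi_b(Y)$ and $D_b(Y';v,J)\le D_b(Y;v,\mathcal O)$. The argument for \eqref{eq:few} therefore gives
\[
\Var(\pi_<F_<)\le\sE[\varphi_b(Y);\#J<k]=o(\lambda_b^{2k}).
\]
By \eqref{eq:count}, $\pi_>=O(\lambda_b^{k+1})$ and $\pi_==O(\lambda_b^k)$. Thus $\Var(Z_b)=O(\lambda_b^{2k})$, with or without $\Gamma$. Since $F_=$ and $\Gamma_0$ are indicators, we also have
\[
\Var\big(\pi_=(F_=-\Gamma_0+\bar\Gamma)\big)\le\pi_=\,\sE[\,|\varphi_b(Y)-\Gamma|;\#J=k]+\pi_=^2/b .
\]
It remains to show that this expectation is $o(\lambda_b^k)$ for a tight description. It is at most $\sP(K>k)+\sE[\,|\varphi_b(Y)-\Gamma|;K=k]$, where $\Gamma$ is now computed from $\mathcal O$. Represent the last term as in \eqref{eq:rep}. Since $\cS^-$ is open, $\cS^+$ is closed and $\bar v\to v$, the integrand tends to zero along every sequence converging to a scenario outside $\cS^+\setminus\cS^-$. The exceptional set is $\sM^{\otimes k}$-null by tightness of the description, so the integral tends to zero.
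\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:passage}]
Let $2\eta_0$ be the infimum in \eqref{eq:sep}. Then $\dist(uv,\cE)\ge2\eta_0(1+u)$ for all $v\in\cV$ and $u\ge0$, which gives Assumption~\ref{a:few} with $k=1$.

If $y^b$ realizes $(v,t,x)$, then, uniformly in $n$,
\[
b^{-1}(y^b_1+\dots+y^b_n)=(n/b)\,v+x\one\{n\ge i_1\}+o(1)(1+n/b).
\]
A visit to $b\cE$ at step $n$ thus requires $n\ge i_1$ and $n=O(b)$. Assumption~\ref{a:fluid} follows with
\[
\cS^-=\{x+uv\in\operatorname{int}\cE\text{ for some }u\in(t,T)\},\qquad
\cS^+=\{x+uv\in\cE\text{ for some finite }u\in[t,T]\}.
\]
In each case, $g^\pm(v,x)$ is the supremum of the admissible times $u$, or zero if there are none.

For $k=1$, the objective defining $\Theta^\pm$ is linear in $\nu$. Since $\cE$ and its interior have the same distance function,
\[
\Theta^\pm(v)=\sup_{x\neq0}\frac{g^\pm(v,x)}{|x|^q}=\sup_{0<u<T}\frac u{\dist(uv,\cE)^q}.
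\]
Write $d_u=\dist(um,\cE)$. For $w\in[0,1)$, the minimum of $\dist(uv,\cE)$ over $|v-m|=\delta w$ is $d_u-\delta uw$. Therefore
\[
\kappa^\pm=\sup_{0<u<T}\ \sup_{0\le w<1}\frac{u\,(1-w^q)}{(d_u-\delta uw)^q}.
\]
Put $z=(d_u^{q'}-(\delta u)^{q'})^{1/q'}$. H\"older's inequality gives $\delta uw+z(1-w^q)^{1/q}\le d_u$, with equality for some $w\in[0,1)$. Hence the inner supremum equals $u/z^q$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CL}]
It suffices to consider convergent sequences of radii $\delta_b\in(0,\bar\delta]$. Along a subsequence with $\delta_b\ge b^{-4}$, Assumption~\ref{a:radius} holds and $\psi_0(b)=o(\lambda_b)$. The claim then follows from Theorem~\ref{thm:passage} and the continuity of $\kappa(\cdot)$ on $[0,\mu)$.

Assume from now on that $\delta_b\le b^{-4}$, and note that $\kappa(0)=\mu^{-1}\max_{x\geq1}(x-1)/x^q$. Let $S_n$ be the partial sums of the nominal inputs $X_i$. Chernoff's bound gives
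\begin{equation}\label{eq:late}
\sP\big(S_n\ge-\mu n/2\text{ for some }n>b^{3/2}\big)=o(\psi_0(b)).
\end{equation}

\emph{Step 1. Isolating the large perturbations.} For $\sQ\in\cB_{\delta_b}$, take iid optimal couplings $(X_i,Y_i)$ and put $\Delta_i=(Y_i-X_i)_+$. Call $i$ \emph{disturbed} if $\Delta_i>b^{-2}(b+i)$. By Markov's inequality, the expected number of disturbed indices is at most $Cb^{2q}\lambda_b$. Two or more therefore occur with probability at most $Cb^{4q}\lambda_b^2=o(\lambda_b)$.

Apply Lemma~\ref{lem:FN} to $\Delta_i\one\{i\text{ is not disturbed}\}$, with $\eta=b^{-2}$, $\alpha=\min(q,2)$, $H=\delta_b^\alpha$ and $r=5q$. The means of these variables are at most $\delta_b$. Except on an event of probability $C(b^2\delta_b)^{r}\le C\delta_b^{r/2}=o(\lambda_b)$, the undisturbed $\Delta_i$ with $i\le n$ thus sum to at most $Cb^{-2}(b+n)$ for all $n$. We discard both exceptional events.

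\emph{Step 2. Upper bound.} If no index is disturbed, ruin requires $S_n\ge b-Cb^{-2}(b+n)$ for some $n$. By \eqref{eq:late} and the classical Cram\'er--Lundberg theorem, this has probability at most $\psi_0(b-o(1))+o(\psi_0(b))\sim\psi_0(b)$.

Suppose that exactly one index $i$ is disturbed, and fix $0<\theta<\min(1,\mu)/4$. The event that $X_j>\theta(b+j)$ for some $j$ has probability $o(\psi_0(b))$, since all exponential moments are finite. The event $D_b((X_j)_j;m,\{i\})>\theta$ is independent of $\Delta_i$, and its probability is exponentially small in $b$, uniformly in $i$. Its total contribution over $i$ is therefore $o(\lambda_b)$.

Outside these events and for large $b$, ruin at step $n$ requires $n\ge i$ and
\[
\Delta_i\ge b+\mu n-3\theta(b+n)\ge\rho\,(b+\mu i),\qquad \rho=1-3\theta/\min(1,\mu).
\]
The sum over $i$ of the probabilities of the last inequality $\Delta_i\ge\rho(b+\mu i)$ is at most
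\[
\mu^{-1}\sE(\Delta_1/\rho-b)_+\le\rho^{-q}\kappa(0)\lambda_b .
\]
All these bounds are uniform in $\sQ$. Letting $\theta\downarrow0$ gives the upper bound.

\emph{Step 3. Lower bound.} Fix $\theta\in(0,1)$, and let $x=q/(q-1)$, which maximizes $(x-1)/x^q$. Replace each nominal input by $bx$, independently with probability $w=(1-\theta)(\delta_b/(bx))^q$. As in the proof of Theorem~\ref{thm:main}, the resulting law is in $\cB_{\delta_b}$ for large $b$. Also, $wb^{3/2}\to0$.

Two disjoint events imply ruin. In the first, no replacement occurs up to step $b^{3/2}$, and the nominal walk is ruined by then. By \eqref{eq:late}, its probability is $(1-o(1))\psi_0(b)$. In the second, the first replacement occurs at some $i\le(1-\theta)b(x-1)/\mu$, and $S_{i-1}\ge b-bx$. By the law of large numbers, its probability is $(1-o(1))(1-\theta)^2\kappa(0)\lambda_b$. Let $\theta\downarrow0$.
\end{proof}

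\begin{proof}[Proof of Theorem~\ref{thm:queue}]
Let customer $i$ arrive at time $-\tau_i$, where $0=\tau_0<\tau_1<\cdots$, and let $W_i$ be that customer's delay, so that $W=W_0$. We work with arbitrary finite horizons satisfying $n_b/b\to\infty$. The conclusions pass to $n_b=\infty$, because that delay is the increasing limit of the finite-horizon delays.

\emph{Step 1. Assumption~\ref{a:few}.} Let $\theta=(\ell+1-m-\delta)/(22s)$. Since $\tau_1>0$ has mean one, there is $a>0$ with $\sE e^{-a(\tau_1-1)}\le e^{a\theta/2}$. By Chernoff's bound, inequality \eqref{eq:arrivals} of Lemma~\ref{lem:queue} fails for a given pair $i<j$ with probability at most $e^{-a\theta(b+j/2)}$. Summing over pairs, we see that \eqref{eq:arrivals} fails with exponentially small probability. When it holds, $\#I<k$ and $D_b(y;v,I)\le\theta$, Lemma~\ref{lem:queue} gives $W\le7s\theta b<b$. We may thus take $\eta_0=\theta$.

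\emph{Step 2. The fluid picture.} Let $y^b$ realize $(v,\bt,\bx)$. Call the customers in $I_b$ large and the others small. Put
\[
z_j=(x_j-t_j+t_1)_+\quad(j\le k),\qquad z_j=0\quad(k<j\le s),
\]
\[
f=\min_{\emptyset\ne B\subseteq\{1,\dots,s\}}\frac{vt_1+\sum_{j\in B}z_j}{\#B}-t_1 .
\]
We will show that $W/b\to f_+$ almost surely.

By the strong law, we may fix arrivals with $\sup_n|\tau_n-n|/(b+n)\to0$. Lemma~\ref{lem:queue} then applies to every customer $i\ge i_1$, with some $\theta=\theta_b\to0$. It has two consequences. First, each large customer waits $o(b)$, so the service interval of customer $i_j$, divided by $b$, converges to $[-t_j,\,x_j-t_j]$. Second, every small customer present at or after time $-\tau_{i_1}$ has index $O(b)$, and these customers have service times that are uniformly $o(b)$. In particular, $W=O(b)$. Pass to a subsequence with $W/b\to w$.

For $u\in[0,t_1]$, the server time in $[-ub,wb]$ that is not spent on large customers equals $b\Psi(u)+o(b)$, where
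\[
\Psi(u)=\sum_{j=1}^s\min\{w+u,\ (w+t_1-z_j)_+\}.
\]
The function $\Psi$ is concave, and $\Psi(t_1)=\sum_j(w+t_1-z_j)_+$.

\emph{Step 3. The inequality $w\ge f$.} Customers $1,\dots,i_1-1$ bring work $vt_1b+o(b)$. They all start service by time $W$, and so they finish by $W+o(b)$. Hence $\Psi(t_1)\ge vt_1$. We also have $w+t_1\ge\min_jz_j$. This is trivial if $k<s$, and if $k=s$ it holds because some large customer must have left by time $W$. The set $B=\{j:z_j\le w+t_1\}$ is therefore nonempty, and $\sum_{j\in B}(w+t_1-z_j)\ge vt_1$. Thus $w\ge f$.

\emph{Step 4. If $w>0$, then $w\le f$.} Let $h$ be the smallest index with $W_h=0$, let $h'=\min(h,i_1)$, and pass to a subsequence with $h'/b\to u$. As in the proof of Lemma~\ref{lem:queue}, all servers are busy throughout $[-\tau_{h'},W)$. Customer $h'$ waits $o(b)$, so all earlier small customers leave by time $-\tau_{h'}+o(b)$. The other small customers served in this interval bring work $vub+o(b)$. Hence $\Psi(u)\le vu$.

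Suppose that $\Psi(t_1)>vt_1$. Then some $z_j<w+t_1$, so $\Psi(0)>0$. The concave function $u\mapsto\Psi(u)-vu$ would be positive on all of $[0,t_1]$, a contradiction. Therefore $\Psi(t_1)\le vt_1$, which implies $w\le f$. Together with Step 3, this gives $w=f_+$.

\emph{Step 5. Conclusion.} The inequality $f>1$ means that $\sum_{j\in B}(1+t_1-z_j)<vt_1$ for all nonempty $B$. The $\ell$ indices $j>k$ contribute positive terms, so we may assume that $B$ contains them. If $z_1,\dots,z_k>0$, the resulting system is \eqref{eq:poly}. If $z_j=0$ for some $j\le k$, both systems fail at $A=\{j\}$, even in non-strict form, because $v<\ell+1$. The same reasoning applies to $f\ge1$.

Assumption~\ref{a:fluid} thus holds with $\cS^-$ and $\cS^+$ given by the strict and non-strict forms of \eqref{eq:poly}. Equality in \eqref{eq:poly} defines a null set of times. Indeed, for $A\neq\emptyset$ the coefficients of $\bt$ sum to $\#A-(v-\ell)>0$, and for $A=\emptyset$ we have $\ell\ge1$. So the description is tight.

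Finally, there is $v\in[m,m+\delta]$ with $v>\ell$ and $\beta(v)>0$. For this $v$, we have $g(v,x,\dots,x)>0$ when $x$ is large. Hence $\kappa>0$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Technical Lemmas}
The first lemma is a weighted form of the Fuk--Nagaev inequality \cite{FN}.

\begin{lemma}\label{lem:FN}
Let $\alpha\in(1,2]$ and $b,r\ge1$. Let $\xi_i$ be independent real random variables with $|\xi_i|\le\eta(b+i)$ and $\sE|\xi_i|^\alpha\le H$. Then
\[
\sP\Big(\sup_n\frac{|\sum_{i\le n}(\xi_i-\sE\xi_i)|}{b+n}>4r\eta\Big)
\le C_{\alpha,r}\big(H\eta^{-\alpha}b^{1-\alpha}\big)^r .
\]
\end{lemma}
\begin{proof}
Consider independent centered variables that are at most $B$ and have total variance at most $V$. By the maximal form of Bennett's inequality, their partial sums reach $x>0$ with probability at most $(eV/(xB))^{x/B}$.

For $L=2^jb$ with $j\ge1$, apply this to the indices with $b+i<L$, taking $B=2\eta L$, $x=2r\eta L$ and $V=LH(\eta L)^{2-\alpha}$. The probability of a violation with $L/2\le b+n<L$ is then at most $2(H\eta^{-\alpha}L^{1-\alpha})^r$. Summing over $j$ gives the claim.
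\end{proof}

The second lemma is deterministic. It uses the notation of Theorem~\ref{thm:queue} and its proof, for a system that starts empty with some customer $n$.

\begin{lemma}\label{lem:queue}
Let $\zeta=\ell+1-m-\delta\in(0,1)$ and $s/b\le\theta\le\zeta/(22s)$. Suppose that $0\le v\le m+\delta$, that $D_b(y;v,I)\le\theta$, and that
\begin{equation}\label{eq:arrivals}
\tau_j-\tau_i\ge j-i-\theta(b+j)\qquad\text{for all }0\le i<j .
\end{equation}
If fewer than $k$ elements of $I$ exceed $i$, then:
\begin{itemize}
\item[(a)] every customer $h>i$ with $h\notin I$ who is present when $i$ arrives satisfies $b+h\le2(b+i)$;
\item[(b)] $W_i\le7s\theta(b+i)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $h\notin I$, we have $y_h\le v+2\theta(b+h)\le3\theta(b+h)$. We use downward induction on $i$; the case $i=n$ is trivial.

For a customer $h$ as in (a), the induction hypothesis gives $\tau_h-\tau_i\le W_h+y_h\le(7s+3)\theta(b+h)$. By \eqref{eq:arrivals}, $h-i\le(7s+4)\theta(b+h)\le(b+h)/2$, which proves (a).

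For (b), assume that $W_i>0$, and let $j>i$ be the smallest index with $W_j=0$. A server that is idle stays idle until the next arrival, who then does not wait. Hence all servers are busy during $[-\tau_j,\,-\tau_i+W_i)$, an interval of length $L=\tau_j-\tau_i+W_i$. The work $sL$ done in this interval comes from three groups of customers with index greater than $i$.
\begin{itemize}
\item At most $k-1$ of them belong to $I$, and each of these receives at most $L$.
\item Those outside $I$ with index in $(i,j]$ bring at most $v(j-i)+2\theta(b+j)$ in total.
\item At most $s-1$ earlier customers outside $I$ are present when $j$ arrives, since $W_j=0$. By (a) for customer $j$, each brings at most $6\theta(b+j)$.
\end{itemize}
Since $s-k+1=\ell+1$, we obtain $(\ell+1)L\le v(j-i)+6s\theta(b+j)$. Using \eqref{eq:arrivals}, $1\le\ell+1\le s$ and $\ell+1-v\ge\zeta$, we conclude that
\[
W_i+\zeta(j-i)\le7s\theta(b+i)+7s\theta(j-i).
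\]
As $7s\theta\le\zeta$, part (b) follows.
\end{proof}

\end{document}
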